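# Maximizing Empirical Mutual Information over Non-Product Partitions: The Exact Cell Size for Strong Consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Histogram estimates of mutual information are usually protected from overfitting by a bound on the complexity of the partition scheme. We remove this protection and maximize the estimate over all partitions of $\mathbb R^p\times\mathbb R^q$ into boxes whose occupied cells hold at least $k_n$ of the $n$ observations. For $\max(p,q)\le3$, the maximum is density-free strongly consistent if and only if $k_n\to\infty$ and $k_n=o(n)$. For $\max(p,q)\ge4$, the first condition must be replaced by $\liminf k_n/\log\log n>0$. The transition therefore depends on the marginal dimensions and not on their sum. If both marginals have finite entropy and variance, the weaker conditions suffice in every dimension.**

***Index Terms*—Mutual information, data-dependent partitions, strong consistency, overfitting, entropy method, permanents, separation dimension.**

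## I. Introduction

A partition into product bins lets one sample serve as an estimate of both a joint law and the product of its marginals. Darbellay and Vajda [1] used this to estimate mutual information (MI) on adaptive partitions that need not be grids. Silva and Narayanan [2] proved strong consistency for such estimates. Following Lugosi and Nobel [3], they restrict the combinatorial complexity of the scheme (their conditions c.1–c.3), put at least $k_n$ observations in every cell (c.4), and require the cells to shrink (c.5). For Gessaman's partition and for median trees, they obtain consistency when $k_n$ has order $n^\alpha$ with $2/3<\alpha<1$.

Later work searches restricted families. These include the prunings of one tree [4] and grids, over which the estimate is maximized [5], averaged [6], or selected by description length [7]. For general partitions into $m$ boxes, the standard count is $n^{O(m)}$, which is subexponential only when the cells hold many more than $\log n$ points.

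This leaves a question that we have not found in the literature. *If the partition is chosen to make the estimate as large as possible, subject only to a minimum cell size, can it manufacture information that is not there?* A negative answer would cover every rule for choosing boxes, including greedy searches and partitions with no tree structure.

### A. Contribution and Organization

We find the necessary and sufficient cell size for every $p$ and $q$. The positive result holds even where the growth function of the partitions is superexponential, as it already is for $p=q=2$. Its main ingredient is an entropy inequality showing that, under a product measure, the complexity of disjoint boxes is controlled one factor at a time.

Several ideas come from combinatorics. Graphs whose independent edges span disjoint boxes have boundedly many edges per vertex in $\mathbb R^3$ [8] and polylogarithmically many in any fixed dimension [9]. Tomon and Zakharov [10] used a construction from [11] to show that the ratio is unbounded in $\mathbb R^4$. Our counterexample iterates their representation through many layers. Our conditioning argument combines the container idea of Kleitman and Winston [12], applied to boxes by Tomon [13], with the information increment argument of Raghavendra and Tan [14].

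Section II fixes notation and Section III defines the estimate. Section IV states the results, Section V applies them to particular schemes, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Boxes and Admissible Partitions

Let $Z_l=(X_l,Y_l)$, $l\ge1$, be i.i.d. with law $P$ on $\mathbb R^p\times\mathbb R^q$. Put $d=p+q$, $Q=P_X\times P_Y$ and $I=D(P\|Q)\in[0,\infty]$. Write $P_n$ for the empirical law, $Q_n$ for the product of its two marginals, and $P_n[f]$ for the sample mean of $f$. Logarithms are natural, and $C$ denotes constants depending only on $d$.

A *box* is a product of intervals. The smallest box containing a finite set $T$ is denoted by $[T]$. It is spanned by at most $t=2d$ points of $T$. A finite partition of $\mathbb R^d$ into boxes is *$k$-admissible* if each cell contains either no observation or at least $k$. Throughout, $1\le k_n\le n$.

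### B. Tame Laws

A *block product* is a product of probability measures, each on at most three coordinates. A law $\mu$ is *tame* if $D(\mu\|\lambda)<\infty$ for some block product $\lambda$. Every law in dimension at most three is tame. In any dimension, a law with finite differential entropy and finite variance is tame, as one sees by taking $\lambda$ standard Gaussian.

### C. Permanents

Bregman's theorem [15] states that a square 0–1 matrix $A$ with positive row sums $r_l$ satisfies

$$\operatorname{per}A\le\prod_l (r_l!)^{1/r_l}. \tag{1}$$

This remains true for entries in $[0,1]$ if the row sums are rounded up. Indeed, each row is then dominated by a convex combination of 0–1 rows with the rounded sum, and the permanent is monotone and linear in each row.

## III. The Maximal Mutual Information Estimate

The estimate of [1], [2] on a partition $\pi$, and its maximum, are

$$\hat I_n(\pi)=\sum_{B\in\pi}P_n(B)\log\frac{P_n(B)}{Q_n(B)},\qquad \hat I_n^*(k)=\max_{\pi\ k\text{-admissible}}\hat I_n(\pi).$$

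Empty cells contribute zero. Shrinking each occupied cell to the bounding box of its observations cannot decrease the estimate, and the vacated space can be divided into empty boxes. Thus the maximum is over finitely many groupings of the sample, and it is measurable.

Since $Q_n(B)\ge P_n(B)^2$ and $x\log(1/x)\le1$, every $k$-admissible partition satisfies

$$0\le\hat I_n(\pi)\le\log\frac nk,\qquad \sum_{B\in\pi}P_n(B)\log^+\frac{P_n(B)}{Q_n(B)}\le\hat I_n(\pi)+1. \tag{2}$$

## IV. Strong Consistency

### A. Controlling the Estimation Error

Let $\lambda$ be a law on $\mathbb R^d$, and let $T_1,\dots,T_m$ be independent $t$-tuples with law $\lambda^t$. Let $\mathcal D$ be the event that the boxes $[T_i]$ are pairwise disjoint, and put

$$G=\sum_{i=1}^m\log\frac1{m\lambda([T_i])},\qquad \beta=3dt.$$

On $\mathcal D$, Jensen's inequality gives $G\in[0,\infty]$.

**LEMMA 1:**

(a) If $\lambda$ is a block product, then $\mathbb E[1_{\mathcal D}e^{-\beta G}]\le C^m m^{-(t-1)m}$.

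(b) For every $\lambda$, $\mathbb P(\mathcal D)\le(C\log 2m)^{dtm}\,m^{-(t-1)m}$.

(See Appendix I.)

Up to a factor $C^m$, the quantity $m^{-(t-1)m}$ is the probability that the tuples fall into distinct cells of one fixed partition with $m$ equiprobable cells. So part (a) says that, after a penalty on small volumes, all arrangements of boxes together behave like $C^m$ fixed partitions.

**THEOREM 1:** Suppose that $P\ll Q\ll\lambda$, and let $\omega=dP/dQ$ and $\phi=dQ/d\lambda$. Put $\Lambda_n=0$ if $\lambda$ is a block product and $\Lambda_n=\log\log n$ otherwise. For $C\le k\le n$, $M\ge0$ and $s>0$, with probability at least $1-2e^{-s}$,

$$\Big(1-\frac tk\Big)\hat I_n^*(k)\le P_n\Big[\log\omega+\frac Ck\log^+\omega+C(\log\phi-M)^+\Big]+C\,\frac{\log k+M+\Lambda_n}{k}+\frac{2s}n. \tag{3}$$

(See Appendix II.)

### B. The Result

**THEOREM 2:** Let $k_n=o(n)$. Then $\hat I_n^*(k_n)\to I$ almost surely (a.s.) in each of the following cases:

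(a) $P_X$ and $P_Y$ are tame, and $k_n\to\infty$;

(b) $P_X$ and $P_Y$ have densities, and $\liminf k_n/\log\log n>0$;

(c) $P$ is arbitrary, and $k_n/\log\log n\to\infty$.

(See Appendix III.)

**THEOREM 3:** Let $\max(p,q)\ge4$ and $\liminf k_n/\log\log n=0$. There exist independent $X$ and $Y$, both with densities, for which $\limsup\hat I_n^*(k_n)=\infty$ a.s.

(See Appendix IV.)

Together these answer the question of Section I.

**THEOREM 4:** The estimate $\hat I_n^*(k_n)$ converges a.s. to $I$ for every law with a density if and only if $k_n=o(n)$ and

$$\begin{cases}k_n\to\infty,&\text{when }\max(p,q)\le3,\\[2pt] \liminf k_n/\log\log n>0,&\text{when }\max(p,q)\ge4.\end{cases}$$

*Proof:* In view of Theorems 2 and 3, it remains to show that $k_n=o(n)$ and $k_n\to\infty$ are necessary. If $k_n\ne o(n)$, then (2) bounds the estimate by a constant along a subsequence. It therefore fails for a Gaussian law with large MI.

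Suppose next that $k_n\le k$ along a subsequence, and let $P$ be uniform on $[0,1]^d$. Cut the first coordinate of $X$ into slabs of $k$ observations, adding the remainder to the last slab. Whenever all observations in a slab have first $Y$-coordinate below $1/2$, cut that slab at $1/2$. The resulting estimate converges in probability to $2^{-k}\log2$, although $I=0$. □

*Remark 1:* Theorem 2(a) cannot be obtained from a condition such as c.2. The two-layer network of Appendix IV is an $L$-regular bipartite graph in $\mathbb R^4$ with $N=L^L$ vertices on each side. By the van der Waerden permanent bound, it has at least $(L/e)^N$ perfect matchings. If $k$ points are placed at each vertex, these give distinct admissible partitions of $n=2kN$ points. Hence $n^{-1}$ times the logarithm of the growth function is unbounded for every fixed $k$, even when $p=q=2$.

## V. Applications

### A. Arbitrary Box Schemes

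**COROLLARY 1:** Assume one of the cases of Theorem 2. Let $\pi_n$ be any $k_n$-admissible data-dependent partitions such that, for each $\delta>0$,

$$\sum_{B\in\pi_n:\ \operatorname{diam}B>\delta}P_n(B)\to0\quad\text{a.s.} \tag{4}$$

Then $\hat I_n(\pi_n)\to I$ a.s.

*Proof:* Theorem 2 gives the upper limit. For a bounded Lipschitz function $\psi$, let $\psi_n$ equal the infimum of $\psi$ on each cell. The variational formula for divergence and (4) give

$$\hat I_n(\pi_n)\ge P_n[\psi_n]-\log Q_n[e^{\psi_n}]\ge P_n[\psi]-\log Q_n[e^\psi]-o(1).$$

Almost surely, $P_n\to P$ and $Q_n\to Q$ weakly. The supremum over $\psi$ of the limiting lower bound is $I$. □

Under c.2 and c.3, the inequality of [3] makes (4) equivalent to c.5. For box partitions, Corollary 1 therefore contains Theorem 3 of [2].

### B. Gessaman's Partition and Median Trees

For laws with densities, both schemes of [2] satisfy (4) whenever $k_n\to\infty$ and $k_n=o(n)$. To see this, measure side lengths after applying $\arctan$ to each coordinate. Suppose a cell is cut along coordinate $i$ into parts that each hold at most a fraction $f$ of its points. Its contribution to $\sum_BP_n(B)\operatorname{length}_i(B)$ is then multiplied by at most $f$. Cuts along other coordinates leave that sum unchanged.

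For Gessaman's partition, $f\le\lfloor(n/k_n)^{1/d}\rfloor^{-1}+k_n^{-1}\to0$. For a median cut, $f\le2/3$, and every branch cuts every coordinate a diverging number of times. Markov's inequality and tightness now give (4). Hence both schemes are consistent throughout the ranges of Theorem 2.

## VI. Discussion and Future Work

When $p,q\le3$, we may take $\lambda=Q$ in (3). For fixed $k\ge C$ and finite $I$, the best partition then overstates $I$ by at most $C(\log k+I)/k$ in the limit. Once one marginal has four coordinates, it can report unbounded information between independent variables.

Admissible partitions may have empty cells, whereas c.4 forbids them. Our upper bounds and Corollary 1 apply to the smaller class as well, but the construction in Theorem 3 uses empty cells. We do not know whether $k_n\to\infty$ suffices for non-tame marginals when every cell must be occupied. Efficient computation of $\hat I_n^*$ is also left open.

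## Appendix I: Proof of Lemma 1

### A. A Domination Bound

Let $\xi,\xi'$ be i.i.d. in a space divided into at most eight classes. Let $\succeq$ be a measurable relation such that, of any two points in one class (possibly equal), one dominates the other. Put $g(\xi)=\mathbb P(\xi'\succeq\xi\mid\xi)$.

If $S$ is the part of a class on which $g\le\delta$, then $\mathbb P(\xi\in S)^2/2\le\delta\,\mathbb P(\xi\in S)$. Hence $\mathbb P(g\le\delta)\le16\delta$, and

$$\mathbb E\log(1/g)\le4. \tag{5}$$

### B. An Inequality for One Tuple

**PROPOSITION 1:** Let $\lambda=\prod_j\lambda_j$ be a block product. Let $T$ be any random $t$-tuple, put $B=[T]$, and assume that $v=\mathbb E\log(1/\lambda(B))<\infty$. Given $T$, draw $U$ from $\lambda(\cdot\mid B)$. Let $c$ be the probability that two independent copies of $B$ intersect, and put $\Delta=v+\log c$. Then

$$D(P_{T,U}\|\lambda^{t+1})\ge tv-\beta\Delta-C. \tag{6}$$

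*Proof:* Fix a block $j$ and one of the $t$ points of $T$. Let $x$ be the part of that point in block $j$, and split $U=(u,y)$ with $u$ in block $j$. Correspondingly, write $B=B^{(1)}\times B^{(2)}$ and $\lambda=\lambda_j\times\bar\lambda$. Define

$$v_j=\mathbb E\log\frac1{\lambda_j(B^{(1)})},\qquad \kappa=\frac1{\bar\lambda(B^{(2)})},\qquad J=\lceil\log\kappa\rceil.$$

Then $\sum_jv_j=v$ and $\mathbb E\log\kappa=v-v_j$.

*Step 1: $U$ nearly determines $J$.* Let $w$ be the $\lambda$-density of $U$, and let $T,T'$ be conditionally i.i.d. given $U$. Relative to $P_T\times P_T\times\lambda$, the triple $(T,T',U)$ has density $1_{B\cap B'}(z)/(\lambda(B)\lambda(B')w(z))$. Therefore

$$\mathbb E\,\frac{w(U)\lambda(B)\lambda(B')}{\lambda(B\cap B')}\le c.$$

Since $\mathbb E\log w(U)\ge0$, Jensen's inequality gives $\mathbb E\log(1/\lambda(B\cap B'))\le v+\Delta$.

On the other hand, $\lambda(B\cap B')\le\lambda_j(B^{(1)})/\max(\kappa,\kappa')$. So the same expectation is at least $v+\frac12\mathbb E|\log\kappa-\log\kappa'|$. It follows that $\Delta\ge0$ and

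$$H(J\mid U)\le H(J-J')\le\mathbb E|J-J'|+\log\sum_{i\in\mathbb Z}e^{-|i|}\le2\Delta+2. \tag{7}$$

*Step 2: Two resampled boxes often intersect.* Given $\Omega=(x,u,J,y)$, make two independent draws:

- $(T_1,x_1)$ from the law of $(T,x)$ given $(u,J,y)$;
- $(T_2,u_2)$ from the law of $(T,u)$ given $(x,y)$.

Then $B_1=[T_1]$ contains $(u,y)$ and $(x_1,y)$, while $B_2=[T_2]$ contains $(x,y)$ and $(u_2,y)$. Say that a box *covers* a coordinate of block $j$ if its side there contains the values of both $x$ and $u$. If every coordinate of the block is covered by $B_1$ or by $B_2$, the two boxes intersect.

Given $(u,J,y)$, the points $x,x_1$ are i.i.d. Classify them by their orthant around $u$. Write $x_1\succeq x$ if $x$ lies between $u$ and $x_1$ in all but at most one coordinate. Because the block has at most three coordinates, one of any two points in the same orthant dominates the other. By (5), the probability $g_0$, given $\Omega$, that $B_1$ covers all but at most one coordinate satisfies $\mathbb E\log(1/g_0)\le4$.

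Similarly, $u,u_2$ are i.i.d. given $(x,y)$. Apply (5) in a single coordinate $i$, with the two sides of $x$ as classes. The probability $g_i$, given $\Omega$, that $B_2$ covers $i$ then satisfies $\mathbb E\log(1/g_i)\le4$. By conditional independence,

$$g:=\mathbb P(B_1\cap B_2\ne\emptyset\mid\Omega)\ge g_0\prod_ig_i,\qquad\text{so}\qquad\mathbb E\log g\ge-16. \tag{8}$$

*Step 3: Change of measure.* We claim that

$$I(x;u,J\mid y)\ge v_j-\Delta-17. \tag{9}$$

We may assume that the left side is finite. Let $\varrho$ be the density of the law of $(x,(u,J))$ given $y$ with respect to the product of its two conditional marginals. Let $\bar w$ be the $\bar\lambda$-density of $y$. The value $\kappa_1$ belonging to $T_1$ is at most $e^J$, so

$$\mathbb E\,\frac{g\,\bar w(y)}{\varrho\,e^J}\le\mathbb E\,\frac{1\{B_1\cap B_2\ne\emptyset\}\,\bar w(y)}{\varrho\,\kappa_1}\le c.$$

For the last inequality, weighting by $1/\varrho$ gives a measure dominated by the law under which $T_1,T_2$ are conditionally i.i.d. given $y$. The law of $T_1$ given $y$ has density at most $\kappa_1/\bar w(y)$ relative to $P_T$. The remaining weight therefore gives a measure dominated by $P_T\times P_T$.

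Now apply Jensen's inequality, using (8), $\mathbb E\log\bar w(y)\ge0$ and $\mathbb EJ\le v-v_j+1$. This proves (9).

*Step 4: Summation.* By (7) and (9),

$$I(x;U)\ge I(x;u,J\mid y)-H(J\mid U)\ge v_j-3\Delta-19.$$

Divergence from a product measure is superadditive. Hence $D(P_{T,U}\|\lambda^{t+1})\ge\mathbb E\,D(P_{T|U}\|\lambda^t)$ is at least the sum of $I(x;U)$ over all $t$ points and all blocks. There are at most $d$ blocks and $\Delta\ge0$, so (6) follows. □

### C. Proof of Part (a)

Let $\mathcal Z=\mathbb E[1_{\mathcal D}e^{-\beta G}]$, which we may assume positive. Give $(T_1,\dots,T_m)$ the density $1_{\mathcal D}e^{-\beta G}/\mathcal Z$ relative to $\lambda^{tm}$. Under this exchangeable law, $\gamma=\mathbb EG/m$ is finite and nonnegative. Put $v=\log m+\gamma$.

Attach to each $T_i$ a conditionally independent point $U_i\sim\lambda(\cdot\mid[T_i])$, and let $W_i=(T_i,U_i)$. Define

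$$d_i=\mathbb E\,D(P_{W_{i+1}|W_1^i}\|\lambda^{t+1}),\qquad0\le i<m.$$

The chain rule gives

$$\sum_id_i=-\log\mathcal Z-\beta m\gamma+mv<\infty. \tag{10}$$

Let $c_i$ be the probability that two copies of $[T_{i+1}]$, drawn independently given $W_1^i$, intersect. Applying (6) conditionally and then Jensen's inequality yields $d_i\ge(t-\beta)v-\beta\log c_i-C$. Equivalently, $c_i\ge1/e_i$, where

$$e_i=\exp\big((d_i+(\beta-t)v+C)/\beta\big).$$

The actual boxes $[T_{i+1}]$ and $[T_{i+2}]$ never intersect. Exchangeability and data processing therefore give, for $i\le m-2$,

$$d_{i+1}-d_i=I(W_{i+1};W_{i+2}\mid W_1^i)\ge-\log(1-c_i)\ge1/e_i.$$

Thus $e_{i+1}\ge e_i+1/\beta$. Since $e_0\ge1$, we obtain $e_i\ge(i+1)/\beta$, and hence

$$\sum_id_i\ge m\big(\beta\log m-(\beta-t)v-C\big).$$

Comparison with (10) gives $-\log\mathcal Z\ge m\big((t-1)(\log m+\gamma)-C\big)$. As $\gamma\ge0$, part (a) follows. □

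### D. Proof of Part (b)

Fix $tm$ points, and replace the distinct values of each coordinate by consecutive integers starting at zero. Consider a grouping into $m$ groups of size $t$ with disjoint bounding boxes. For each group and coordinate, take the smallest dyadic block of integers containing its values. The side of the bounding box contains the center of that block, so two groups cannot have the same $d$ blocks.

The grouping is therefore determined by recording, for each point, the $d$ block lengths of its group. This leaves at most $(2+\log_2tm)^{dtm}$ groupings. The total number of groupings is $(tm)!/(m!\,t!^m)\ge C^{-m}m^{(t-1)m}$, and exchangeability completes the proof. □

## Appendix II: Proof of Theorem 1

Put $\eta=(\log k+\Lambda_n)/k$, and assume that $k\ge2(t+\beta)$.

### A. A Weighted Union Bound

A *skeleton* is an unordered family of $m\le n/k$ disjoint $t$-tuples of distinct sample indices. These indices are called *pinned*. The pinned observations determine boxes $B_1,\dots,B_m$ and the weight $1_{\mathcal D}e^{-\beta G}$.

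Let $P\ll\nu\ll\lambda$. Attach to each skeleton at most $(en/m)^m$ statistics $F\ge0$, each with conditional mean at most one under $\nu^n$ given the pinned observations. Sum the quantity

$$1_{\mathcal D}e^{-\beta G}\,F\prod_{l\text{ pinned}}\Big(\frac{d\nu}{d\lambda}(Z_l)\Big)^{-1}\prod_{l\le n}\Big(\frac{dP}{d\nu}(Z_l)\Big)^{-1}$$

over all skeletons and statistics. By change of measure and Lemma 1, the mean of this sum under $P^n$ is at most

$$\sum_{m\le n/k}\frac{n^{tm}}{m!}\Big(\frac{en}m\Big)^me^{Cm(1+\Lambda_n)}m^{-(t-1)m}\le e^{Cn\eta}.$$

By Markov's inequality, with probability at least $1-e^{-s}$, every statistic of every skeleton of positive weight satisfies

$$\log F\le\beta G+\sum_{l\text{ pinned}}\log\frac{d\nu}{d\lambda}(Z_l)+\sum_{l\le n}\log\frac{dP}{d\nu}(Z_l)+Cn\eta+s. \tag{11}$$

Take a maximizing partition whose occupied cells are bounding boxes, and pin $t$ spanning observations in each. This *optimal skeleton* has positive weight a.s. Indeed, $P\ll\lambda$, so a $\lambda$-null box spanned by $t$ observations a.s. contains no other observation.

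### B. Bounding the Volume Penalty

Take $\nu=\lambda$, and let $F$ be the product, over the unpinned observations, of the $\lambda$-density

$$\frac12+\frac1{2m}\sum_i\frac{1_{B_i}}{\lambda(B_i)}.$$

Each box of the optimal skeleton holds at least $k-t$ unpinned observations, so $\log F\ge(k-t)G-n\log2$. Then (11) gives

$$\beta G\le\frac{2\beta n}{k}\big(\log2+P_n[\log^+(\omega\phi)]+C\eta\big)+s. \tag{12}$$

### C. Final Argument

Now take $\nu=Q$. For a skeleton with disjoint boxes, let $a_i$ and $b_i$ count the observations whose $X$-part, respectively $Y$-part, lies in the corresponding projection of $B_i$. Fix integers $n_i\ge k$ with sum $n$. There are at most $(en/m)^m$ choices.

Put $\rho_i=nn_i/(a_ib_i)$, and let $\rho(\cdot)$ equal $\rho_i$ on $B_i$ and zero elsewhere. Define

$$F_0=1\{a_i,b_i\ge n_i\text{ for all }i\}\prod_{l\text{ unpinned}}\rho(Z_l).$$

Permuting the $n_0=n-tm$ unpinned $Y_l$ preserves $Q^n$ and the numbers $a_i,b_i$. When the indicator is one, the average of $F_0$ over these permutations is

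$$\Big(\frac nk\Big)^{n_0}\frac{\operatorname{per}A}{n_0!},\qquad A_{ll'}=\frac kn\,\rho(X_l,Y_{l'}).$$

The entries of $A$ lie in $[0,1]$ and sum to at most $kn$. The rounded row sums thus average at most $k+C$. Stirling's formula gives

$$(r!)^{1/r}\le r/e+C\log2r\le r/e+C(\log2k+r/k).$$

By (1) and the arithmetic–geometric mean inequality, $\operatorname{per}A\le(k/e)^{n_0}e^{Cn\eta}$. The average of $F_0$ is therefore at most $(n/n_0)^{n_0}e^{Cn\eta}\le e^{C'n\eta}$, and (11) applies to $F=e^{-C'n\eta}F_0$.

For the optimal skeleton and its true cell counts, we obtain

$$\sum_i(n_i-t)\log\rho_i\le\beta G+\frac{tnM}k+nP_n\big[(\log\phi-M)^++\log\omega\big]+Cn\eta+s. \tag{13}$$

Finally, $\sum_in_i\log\rho_i=n\hat I_n^*(k)$, while (2) gives $\sum_i\log\rho_i\le(n/k)(\hat I_n^*(k)+1)$. Combining these facts with (12) and (13) proves (3). □

## Appendix III: Proof of Theorem 2

Any fixed finite box partition is a.s. eventually $k_n$-admissible, since $k_n=o(n)$ and null cells stay empty. The supremum of the divergences restricted to such partitions is $I$ [16]. Hence $\liminf\hat I_n^*(k_n)\ge I$ a.s. For the upper limit we may assume $I<\infty$, so that $\log\omega\in L^1(P)$.

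*Cases (a) and (c).* In case (a), let $\lambda$ be the product of the two reference laws given by tameness. Then $\log\phi$ is the sum of an integrable function of $X$ and an integrable function of $Y$. Apply (3) with $s=2\log n$. The Borel–Cantelli lemma and the strong law give

$$\limsup\hat I_n^*(k_n)\le I+C\,\mathbb E(\log\phi-M)^+\quad\text{a.s.}$$

Now let $M\to\infty$. In case (c), use the same argument with $\lambda=Q$ and $M=0$.

*Case (b).* Let $\lambda$ be standard Gaussian. Fix $0<\epsilon<1/4$, and choose $M\ge0$ with $P(\log\phi>M)<\epsilon^2$. Call an observation *wild* if $\log\phi>M$ there. Almost surely, for large $n$ there are at most $\epsilon^2n$ wild observations. Below, $o_\epsilon(1)$ denotes a quantity that does not depend on $n$ and tends to zero with $\epsilon$.

Given an admissible partition, let $E_2$ consist of all observations in cells whose wild fraction exceeds $\epsilon$. Let $E_1$ consist of the non-wild observations in the other cells. Then $|E_2|\le\epsilon n$ and $|E_1|\ge(1-2\epsilon)n$. The partition is $\lceil k_n/2\rceil$-admissible for each subsample. Write $\hat I(E)$ for its estimate computed from the subsample $E$, and omit $E_2$ if it is empty.

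There are at most $2e^{n\,o_\epsilon(1)}$ index sets of these sizes. By a union bound, we can apply (3) to all of them with $s=n\,o_\epsilon(1)+2\log n$. For the large sets use the Gaussian reference, noting that $(\log\phi-M)^+$ vanishes on $E_1$. For the small sets use the reference $Q$, noting that $|E_2|\log\log n/k_n=O(\epsilon n)$. Almost surely, for all large $n$ and all admissible partitions,

$$(1-o(1))\sum_{j=1}^2|E_j|\hat I(E_j)\le\sum_{l\in E_1\cup E_2}\log\omega(Z_l)+n\,o_\epsilon(1)+o(n)\le n\big(I+o_\epsilon(1)+o(1)\big). \tag{14}$$

The last step uses the integrability of $\log\omega$, since at most $\epsilon^2n$ observations are omitted.

Suppose a cell has $n_i$ observations, of which $n_i'$ belong to its subsample $E$. Let $\rho_i$ and $\rho_i'$ be its ratios of joint to product empirical mass in the full sample and in $E$. Then

$$n_i'\le n_i\le(1+2\epsilon)n_i',\qquad\rho_i\le(1+2\epsilon)\frac n{|E|}\rho_i'.$$

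Summing $n_i\log\rho_i$, and applying (2) to each subsample, gives

$$n\hat I_n(\pi)\le(1+2\epsilon)\sum_{j=1}^2|E_j|\hat I(E_j)+n\,o_\epsilon(1).$$

Combine this with (14) and let $\epsilon\to0$. □

## Appendix IV: Proof of Theorem 3

### A. A Network in Four Dimensions

Let $L\ge2$ be a power of two, and let $\Gamma$ be the group $\mathbb Z_2^{\log_2L}$. We construct a graph with $h$ layers of $N_h$ vertices each. Its vertices are pairs of words, ordered by the prefix relation in both components, and its edges increase from one layer to the next. A *path* runs from a *root*, in the first layer, to the last layer. The construction maintains the following property.

**(P)** If each of two paths ends at or above the root of the other, then the paths share a vertex.

For $h=1$, take one pair of empty words. Given a network with last layer $V$, put $F=V\times\Gamma$. For $f=(v,g)\in F$, form words $\alpha(f)$ and $\alpha'(f)$ by appending a fresh letter, specific to $f$, to the two words of $v$. The new last layer is $F^L$, with $(f_1,\dots,f_L)$ represented by

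$$\big(\alpha(f_1)\cdots\alpha(f_L),\ \ \alpha'(f_L)\cdots\alpha'(f_1)\big).$$

For each axis-parallel line in $F^L$, take a copy of the old network. If the line has direction $i$, prepend $\alpha(f_1)\cdots\alpha(f_{i-1})$ to the first words of the copy and $\alpha'(f_L)\cdots\alpha'(f_{i+1})$ to the second words. Join the copy of $v\in V$ to the $L$ points of the line with $f_i\in\{v\}\times\Gamma$.

All vertices are distinct, and every layer has $N_{h+1}=(LN_h)^L$ of them. In particular,

$$\log N_h\le L^{h+1}. \tag{15}$$

Reading the fresh letters shows that a new point lies above the copy of a vertex $u$ exactly when it is on that copy's line and $f_i=(v,g)$ with $v\ge u$. Thus two paths as in (P) have both endpoints on both of their lines. If the lines differ, the endpoints coincide. If the lines agree, (P) follows by induction.

Represent words by nested closed intervals $[a,b]$, disjoint for incomparable words, and map each interval to $(a,-b)$. This embeds the vertex order in the coordinatewise order of $\mathbb R^4$. The bounding box of a path is the order interval from its root to its end. By (P), *vertex-disjoint paths have disjoint bounding boxes*.

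Thicken the vertices to small cubes and the bounding boxes by the same amount, keeping this property. The edges between consecutive layers split into *switches*. Each switch is the incidence graph between the $L^L$ axis-parallel lines of $\Gamma^L$ (inputs) and its $L^L$ points (outputs). A *routing* chooses a perfect matching in every switch, and so divides all vertices into $N_h$ disjoint paths.

### B. Steering Paths Toward Observations

**LEMMA 2:** Let $\theta=1/(8L)$. Independently, mark each vertex with probability $\theta$ and declare each root *special* with probability $\theta$. There is a randomized routing for which the expected number of marked vertices on paths with special roots is at least $(h-1)N_h\theta/32$.

*Proof:* Route one layer at a time, and call a vertex special if its path is. Consider a switch whose inputs are special independently with probability $\theta$. Index the directions by $\Gamma$, and let $\sigma(x)$ be the sum of the coordinates of $x\in\Gamma^L$. Matching $x$ with the line $\ell(x)$ through $x$ in direction $\sigma(x)$ is a perfect matching.

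For $g\ne0$, let $\Phi_g(x)\in\ell(x)$ be obtained by adding $g$ to coordinate $\sigma(x)$. Successive applications alternate between the coordinates $\sigma(x)$ and $\sigma(x)+g$, so $\Phi_g$ is a permutation with cycles of length four.

Call an arc $x\to\Phi_g(x)$ *good* if $\ell(x)$ is special and $\Phi_g(x)$ is marked. Activate every cycle that contains a good arc and meets no other such cycle. Along each activated cycle, rematch $\ell(x)$ to $\Phi_g(x)$. The result is again a perfect matching.

An arc is good with probability $\theta^2$. The other cycles meeting its cycle have at most $16L$ arcs. At most $2L$ of these share its tail or its head, and none shares both. Given that the arc is good, its cycle is therefore blocked with probability at most $2L\theta+16L\theta^2\le1/2$. The expected fraction of outputs that are both marked and special is thus at least $(L-1)\theta^2/2\ge\theta/32$.

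Apply this rule after an independent uniform translation of $\Gamma^L$. All outputs then have the same probability of being special, and conservation of paths makes it $\theta$. The inputs of any switch in the next layer lie in distinct copies of the preceding network, so they are independent. This completes the induction. □

### C. The Law and the Partition

By symmetry, assume $p\ge4$. Let $Y$ be uniform on $[0,1]^q$. Independently, let $X$ select component $j\ge1$ with probability $2^{-j}$. In component $j$, the first four coordinates are uniform on the cubes of a network scaled into the slab $j<x_1<j+1$. Any other coordinates are uniform on $[0,1]$. The first network is arbitrary.

For $j\ge2$, fix a power of two $L$ so large that

$$\frac{2^{-j}}{1920}\log\frac L{1920}\ge j+1. \tag{16}$$

Let $n\to\infty$ along a subsequence on which $k_n=o(\log\log n)$. Take the largest $h$ with $N_h^3\le n$, and write $N=N_h$. Then $n<(LN)^{3L}$, so (15) gives $k_n=o(h)$. We show that, for large such $n$, using this network as component $j$ gives

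$$\mathbb P\big(\hat I_n^*(k_n)\ge j\big)\ge1/20000, \tag{17}$$

whatever the other components are.

Put $\mu=-\log(1-\theta)\in[\theta,2\theta]$. Let $R$ be the largest integer with $\bar n:=3\cdot2^j\mu hNR\le n/2$. For large $n$, we have $R\ge N$ and $\bar n\ge n/4$. We build the partition from the first $n'$ observations, where $n'$ is an independent Poisson variable with mean $\bar n$.

Divide the first coordinate of $Y$ into $3R$ equal intervals. The counts in the pairs (vertex cube, interval) are independent Poisson variables with mean $\mu$. *Round* $i\le R$ consists of intervals $2i-1$ and $2i$. The last $R$ intervals form a final round.

In round $i$, mark the vertices that have an observation in interval $2i-1$, and obtain a proposed routing from Lemma 2 with fresh randomness. The actual routing follows the proposal except at switches visited by late paths of round $i-1$, where it keeps the previous matching. Here a path of the actual routing is *late* if it has fewer than $k_n$ observations in interval $2i$. The final round repeats the routing of round $R$.

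The cells are the products of the thickened path boxes with their rounds, unrestricted in all other coordinates. A late path persists into the next round, and we merge its cells across the two rounds. We also use the cells $\{x_1\le j\}$ and $\{x_1\ge j+1\}$. These disjoint boxes a.s. contain all observations, and the rest of the space is divided into empty boxes.

Chernoff bounds, with $N\le R\le n<(LN)^{3L}$, show that the following hold with probability $1-o(1)$:

- $n'\le n$, and both outer cells hold at least $k_n$ observations.
- Every vertex has at least $k_n$ observations in the final round.
- In the full sample, every vertex cube and every interval has empirical marginal mass at most twice its probability.
- The total number $\Sigma$ of special roots, over all rounds, is at most $2\theta NR$.

On this event the partition is $k_n$-admissible, because every merged cell ends in the final round or in a round in which its path is not late.

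### D. Final Argument

Call a proposed special path *successful* if it visits no retained switch and is not late. Its cell is then unmerged. Let $S$ count the marked vertices on successful paths over all rounds.

The actual routing of round $i$ is independent of the observations in interval $2i$. Each of its paths is thus late with probability $\delta=\mathbb P(\operatorname{Poisson}(\mu h)<k_n)$, which is exponentially small in $h$. Each late path obstructs at most $hL^L$ proposed paths in the next round. For large $n$, Lemma 2 gives

$$\mathbb ES\ge NR\Big(\frac{(h-1)\theta}{32}-h(hL^L+1)\delta\Big)\ge\frac{\theta hNR}{40}.$$

Moreover, $S\le h\Sigma$ and $\Sigma$ is binomial, so $\mathbb ES^2\le2(\theta hNR)^2$. By the Paley–Zygmund inequality, $S\ge\theta hNR/80$ with probability at least $1/12800$.

Let $E$ be the union of the cells of successful paths. When all the preceding events hold,

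$$P_n(E)\ge\frac Sn\ge\frac{2^{-j}}{1920},\qquad Q_n(E)\le4\Sigma\cdot\frac{2^{-j}}N\cdot\frac2{3R}\le\frac{2^{-j}}L.$$

The log-sum inequality and (16) give

$$\hat I_n^*(k_n)\ge P_n(E)\log\frac{P_n(E)}{Q_n(E)}-1\ge j,$$

which proves (17).

Choose increasing sample sizes $n_j$, and the corresponding networks, so that (17) holds for every $j\ge2$. The event $\{\limsup\hat I_n^*(k_n)=\infty\}$ then has positive probability. It is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. □
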